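# A Tight Error Floor for Federated Actor-Critic That Grows with the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated actor-critic methods let $N$ agents in different environments train one policy and one critic. Zhu and Gong (2025) bound the error of their single-loop method, SFAC, by a vanishing term with linear speedup plus a floor due to heterogeneity. We determine how this floor depends on the size of the federation. Suppose that the critic is tabular, each environment mixes in $\tau$ steps, the effective horizon is $H\ge\tau$, and the agents' Bellman equations have a common solution up to error $\zeta$. For $N\ge4$ and $\tau$ above an absolute constant, the worst-case floor on the squared policy gradient is
$$\Theta\Big(\zeta^2\Big[\tau+N\tau\log\Big(1+\frac{\sqrt H}{N\tau}\Big)\Big]^2\Big).$$
At fixed heterogeneity, the floor therefore grows quadratically in $N$, up to the logarithm, until $N\tau$ reaches $\sqrt H$. The lower bound holds for the stochastic iterates, even when the agents' objectives differ only by constants. We also show that one private scalar per agent removes the dependence of the actor's bias on both $N$ and $H$.

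## 1 Introduction

An actor-critic (AC) algorithm estimates the policy gradient from a learned value function, so errors in that function bias the policy update. In federated reinforcement learning (FRL), one source of error persists with unlimited data: agents in different environments have different value functions, but they train a single critic.

Zhu and Gong (2025) study this situation through Single-loop Federated Actor Critic (SFAC). Their bound on the average squared gradient after $K$ iterations contains a term of order $1/\sqrt{NK}$ and a floor of order $\kappa^2$. Here $\kappa$ measures the disagreement among the agents' temporal difference (TD) updates. Since the floor has no explicit dependence on $N$, one might hope that a larger federation speeds up learning at no further cost in accuracy.

We show that this is false in the worst case, and we find the exact order of the cost. Our starting point is Lemma 1 of their paper, by which the shared critic evaluates a *pooled* Markov chain. This chain can pass from one agent's environment into another's, although no agent can. The critic then credits an action for leading toward better-paid agents, and the actor pursues a gain that does not exist.

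| Reference | Setting | Result on the critic's effect | Tight in $N$ |
|---|---|---|---|
| Shen et al. (2023) | Identical MDPs | No heterogeneity floor | – |
| Zhu and Gong (2025) | Heterogeneous MDPs | Floor $O(\kappa^2)$ | × |
| Liu et al. (2026) | Bandits, shared baseline | Changed sample paths, no bias | – |
| Gözel (2026) | Partially observed linear system | Bias in closed form | – |
| This paper | Heterogeneous MDPs | Floor $\Theta(\zeta^2\Psi^2)$ | √ |

*Table 1: The closest results. The factor $\Psi$ is defined in (4).*

Two difficulties arise. First, the pooled chain can mix arbitrarily slowly even when every agent mixes quickly, and it need not be reversible. Second, a matching instance must make the pooled chain slow at many scales while each agent still mixes from every starting state.

Our contributions are the following.

- **Upper bound.** The bias of the actor is $O(\zeta\Psi)$, with no dependence on the number of states or on a distribution mismatch coefficient.
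- **Lower bound.** We construct instances on which SFAC has a floor of order $\zeta^2\Psi^2$. This matches the upper bound jointly in $\zeta$, $N$, $\tau$ and $H$, including the logarithm.
- **A remedy.** If each agent subtracts its own mean reward and trains the critic on the actor's samples, the bias is $O(\zeta\tau)$.

## 2 Related Works

**Federated reinforcement learning.** Heterogeneous environments have been studied for value iteration, TD learning and SARSA (Jin et al. 2022; Wang et al. 2023; Zhang et al. 2024). Mangold et al. (2024) and Wang, Yang, and Su (2024) quantify the error caused by multiple local updates. The floor studied here remains with a single local update and vanishing step sizes. It is a cost of sharing the critic, since federated policy gradient without a critic reaches stationarity under arbitrary heterogeneity (Wang et al. 2024). Wang, Yang, and Su (2026) analyze federated AC with personalized components.

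**Shared and aliased critics.** TD learning is known to be biased when a hidden variable, here the agent's identity, affects the dynamics (Singh, Jaakkola, and Jordan 1994). Gözel (2026) computes the effect on the actor in a linear-quadratic model. Liu et al. (2026) study value offsets between environments. In their bandit analysis the critic is only a baseline, so the expected update is unbiased. They also test a learned scalar per environment experimentally. Our remedy applies average-reward TD and reward centering (Tsitsiklis and Van Roy 1999; Naik et al. 2024) agent by agent. Its analysis uses the link between gradient bias and the Dirichlet norm from Ollivier (2018). We know of no earlier lower bound on the floor that grows with $N$.

**Markov chains and flows.** Our upper bound cuts a function along its level sets. This idea appears in estimates for elliptic equations (Boccardo and Gallouët 1989) and for electrical flows on expanders (Kelner and Maymounkov 2009; Florescu et al. 2024). In our setting the chain is nonreversible and only its $N$ constituents mix. Our lower bound draws on the winning-streak chain (Levin and Peres 2017) and on lifted walks that remember their direction (Diaconis, Holmes, and Neal 2000).

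## 3 Preliminaries

### 3.1 The Mixture Objective

The agents share finite state and action spaces and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$. Agent $i$ has kernel $P_i(s'|s,a)$, reward $r_i(s,a)$ and initial distribution $\eta_i$.

Fix a policy $\pi_\theta$ with score $\psi_\theta=\nabla\log\pi_\theta$. We also write $P_i$ and $r_i$ for the induced state kernel and reward vector, suppressing $\theta$. Let $D_i$ be the stationary distribution of $P_i$, and let
$$V_i=(I-\gamma P_i)^{-1}r_i,\qquad \nu_i=(1-\gamma)\eta_i(I-\gamma P_i)^{-1},\qquad J_i=\mathbb E_{\nu_i}r_i .$$
The distribution $\nu_i$ is stationary for the restart kernel $\hat P_i=\gamma P_i+(1-\gamma)\mathbf 1\eta_i$. The objective is $J=\frac1N\sum_iJ_i$. The policy gradient theorem states that
$$\nabla J_i=\mathbb E_{\nu_i}\big[\psi_\theta(s,a)\,(r_i(s,a)+\gamma V_i(s')-V_i(s))\big],$$
where $s\sim\nu_i$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim P_i(\cdot|s,a)$.

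We write $\Delta f=f(s')-f(s)$ and $\operatorname{osc}f=\max f-\min f$. The symbol $\mathbb E_i$ denotes expectation over one transition of agent $i$ with $s\sim D_i$.

### 3.2 The Pooled Chain

Let $\bar D=\frac1N\sum_iD_i$. For agent-indexed functions $f_i$, put $\bar f(s)=\sum_iD_i(s)f_i(s)/\sum_iD_i(s)$, and define $\bar P$ row by row in the same way. Then $\bar D$ is stationary for $\bar P$, and every function $f$ satisfies
$$\frac1N\sum_i\mathbb E_i(\Delta f)^2=2\,\mathbb E_{\bar D}[f\,(f-\bar Pf)].\tag{1}$$

## 4 SFAC and Its Shared Critic

We use tabular features, so every agent's value function is representable. Outer iteration $k=0,\dots,K-1$ has two parts. All trajectories continue across iterations.

**Critic rounds.** There are $T$ rounds. In each, agent $i$ starts from the server's critic $\omega$ and takes $\upsilon_i$ TD(0) steps of size $\beta$ along its $P_i$-trajectory. It reports the average $g_i$ of its TD directions. The server projects $\omega+\beta\bar\upsilon\frac1N\sum_ig_i$ onto a compact convex set, where $\bar\upsilon=\frac1N\sum_i\upsilon_i$. The set contains, for every $\theta$, the zero of the mean TD direction,
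$$V_\theta=(I-\gamma\bar P)^{-1}\bar r.\tag{2}$$

**Actor step.** Each agent draws $M$ transitions from a separate $\hat P_i$-trajectory. As in Shen et al. (2023), the successor $s'$ in the TD error is drawn from $P_i$ before any restart. Let $\hat h_k$ be the average of $\psi_{\theta_k}(s,a)(r_i(s,a)+\gamma\omega(s')-\omega(s))$ over all agents and samples. The server sets $\theta_{k+1}=\theta_k+\alpha\hat h_k$.

With the critic at $V_\theta$, the mean actor direction is
$$F(\theta)=\frac1N\sum_i\mathbb E_{\nu_i}\big[\psi_\theta(s,a)(r_i(s,a)+\gamma V_\theta(s')-V_\theta(s))\big].\tag{3}$$

**Step sizes and error.** For $\delta\in(0,1]$, we call step sizes $\alpha=\alpha(K)$ and $\beta=\beta(K)$ *$\delta$-admissible* if $\beta\to0$, $K\alpha\to\infty$ and $\alpha\le\delta\beta$. This includes the single-timescale schedule $\alpha,\beta\propto\sqrt{N/K}$ with a small constant ratio. The error is
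$$\mathcal E_K=\frac1K\sum_{k<K}\mathbb E\|\nabla J(\theta_k)\|^2 .$$

## 5 Error Floor Analysis for SFAC

**Assumption 1 (Smooth policy).** The maps $\pi_\theta$ and $\psi_\theta$ are Lipschitz in $\theta$, and $\|\psi_\theta\|\le C_\psi$.

**Assumption 2 (Mixing).** For all $i$ and $\theta$, any two rows of $P_i^\tau$ are within $1/4$ in total variation. Moreover, $\inf_{i,\theta,s}D_i(s)>0$.

**Assumption 3 (Bellman heterogeneity).** For each $\theta$ there is a function $W$ whose residuals $e_i=r_i+\gamma P_iW-W$ satisfy $\|e_i\|_\infty\le\zeta$ for all $i$.

These conditions imply those of Zhu and Gong. In particular, agent $i$'s mean TD direction is $A_i(W-\omega)+\operatorname{diag}(D_i)e_i$, where $A_i=\operatorname{diag}(D_i)(I-\gamma P_i)$ is uniformly positive definite. Their heterogeneity condition therefore holds with a finite $\kappa$. Both $\kappa$ and $\zeta$ can be taken to be zero exactly when all agents have the same value functions.

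Define
$$\Psi=\tau+N\tau\log_2\Big(1+\frac{\sqrt H}{N\tau}\Big).\tag{4}$$
We first bound the bias of the actor.

**Proposition 1.** *Under Assumptions 1–3, $\|F(\theta)-\nabla J(\theta)\|\le56\,C_\psi\zeta\Psi$ for every $\theta$.*

**Theorem 1.** *Under Assumptions 1–3, SFAC with $\delta$-admissible step sizes satisfies*
$$\limsup_{K\to\infty}\mathcal E_K\le(56\,C_\psi\zeta\Psi)^2+C\sqrt\delta ,$$
*where $C$ depends on the instance and the other algorithm parameters, but not on $\delta$.*

Our main result is that the first term cannot be improved.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $N\ge4$ and $\tau\ge800$ be integers, let $H\ge\tau$, and let $\zeta>0$. There is an instance with two actions, scalar $\theta$ and $C_\psi\le1$ that satisfies Assumptions 1–3, such that:*

1. *each difference $V_i-V_j$ is a constant, independent of the state and the policy;*
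2. *for every choice of $T$, $\upsilon_i$, $M$, projection set and initialization, there is $\delta>0$ such that all $\delta$-admissible step sizes give*
$$\liminf_{K\to\infty}\mathcal E_K\ge c\,\zeta^2\Psi^2 .$$

**Remark 1.** For $N\tau\le\sqrt H$, the worst-case floor has order $\zeta^2N^2\tau^2\log^2(2\sqrt H/(N\tau))$. For larger $N$ it has order $\zeta^2(H+\tau^2)$. Already with four agents and bounded mixing time, its ratio to $\zeta^2$ is unbounded as $\gamma\to1$. By item 1, the agents agree on the ranking of all policies, so the floor does not reflect conflicting objectives. The rewards in the construction are $O(\zeta\Psi)$, and hence lie in $[-1,1]$ whenever $\zeta\Psi$ is below an absolute constant.

**Remark 2.** We use $\zeta$ because $\kappa$ depends on the units of the features. Multiplying the features by $t<1$ replaces $\kappa$ by $t\kappa$, while its only effect on SFAC is to rescale $\beta$ and the projection set. Since Theorem 2 holds for every $M$, the coefficient of $\kappa^2$ in Zhu and Gong's Theorem 1 has to be read as instance dependent.

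**Remark 3.** The kernels can also be made arbitrarily close. Replace each $P_i$ by $(1-\epsilon)I+\epsilon P_i$, and $H-1$ by $(H-1)/\epsilon$. Because $H(I-\gamma P)=I+(H-1)(I-P)$, this leaves $D_i$, $\nu_i$, $J$, $F$ and $\zeta$ unchanged. The new kernels are within $\epsilon$ of each other in total variation, at the price of a longer mixing time and horizon.

Subtracting a *common* scalar from the rewards only shifts $V_\theta$ by a constant, and so leaves $F$ unchanged. A *private* scalar does help. For a linear class $\mathcal F$ of critics, define the centered critic $V^\circ\in\mathcal F$ by
$$\sum_i\mathbb E_{\nu_i}\big[f\,(r_i-J_i+\hat P_iV^\circ-V^\circ)\big]=0\qquad\text{for all }f\in\mathcal F .\tag{5}$$
This is the fixed point of federated average-reward TD on the actors' trajectories, with each agent tracking its own mean reward. Let $F^\circ$ be (3) with $V^\circ$ in place of $V_\theta$.

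**Proposition 2.** *Under Assumptions 1 and 2, equation (5) determines $V^\circ$ up to a constant, and*
$$\|F^\circ-\nabla J\|\le4C_\psi\tau\min_{W\in\mathcal F}\Big(\frac1N\sum_i\operatorname{Var}_{\nu_i}(r_i+\gamma P_iW-W)\Big)^{1/2}.$$

**Remark 4.** For tabular critics, the right side is at most $4C_\psi\tau\zeta$. It is zero on the instances of Theorem 2. The proposition concerns the mean update, and we do not claim a finite-time rate for this variant.

### 5.1 Proof Sketch

**Upper bound.** The bias is controlled by the mean absolute increment of $X=V_\theta-W$. The pooled Bellman equation limits the rate, weighted by overshoot, at which any agent crosses any level of $X$ to $O(N\zeta)$. Mixing turns this into a tail bound around the agent's median. Each geometric band of levels then contributes $O(N\tau\zeta)$, and there are logarithmically many bands.

**Lower bound.** We force the critic to be nearly proportional to a prescribed height function. A single agent climbs and descends through many scales of height, which produces the factor $\tau$ and the logarithm. A second agent follows the same route with relabeled states, so that the pooled chain cannot tell ascent from descent. Placing such pairs in series produces the factor $N$.

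## 6 A Worked Example

All our instances belong to one family. The actions are $0$ and $1$, and
$$\pi_\theta(1|s)=p(\theta)=\tfrac12+\tfrac14\tanh(\theta/2),\qquad r_i(s,a)=o_i-\lambda a,\qquad|o_i|\le\zeta .\tag{6}$$
Whatever the kernels are, $V_i\equiv H(o_i-\lambda p)$ and $\nabla J_i=-\lambda p'$. Assumption 1 holds with $C_\psi\le1$, and Assumption 3 holds with $W\equiv-H\lambda p$.

Put $\partial_if(s)=\sum_{s'}(P_i(s'|s,1)-P_i(s'|s,0))f(s')$. Equations (2) and (3) give
$$F=p'\,(b(p)-\lambda),\qquad b(p)=\frac\gamma N\sum_i\mathbb E_{\nu_i}\partial_iX,\qquad X=(I-\gamma\bar P)^{-1}\bar o .\tag{7}$$
The function $b$ is the spurious benefit that the critic assigns to action 1. It does not depend on $\lambda$.

The growth with $N$ is already visible in a simple case with small constants.

**Proposition 3.** *Let $N$ be even and $H\ge12N^2$. On the states $\{0,\dots,N\}$, let action $a$ take agent $i\in\{1,\dots,N\}$ to state $i-1+a$ from anywhere. Let $o_i=-\zeta$ for $i\le N/2$ and $o_i=\zeta$ otherwise. Then $b(p)\ge\zeta N/2$ for all $p\in[\frac14,\frac34]$.*

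*Proof.* Let $v=\gamma(X-\bar PX)=\bar o-X/H$. Then $|v|\le2\zeta$. Both $v$ and $\bar o$ have mean zero under $\bar D$, so $X$ does too. Each agent's successive states are independent, so for every $f$,
$$\mathbb E_{\bar D}[fv]=\frac{\gamma p(1-p)}N\sum_i\big(f(i)-f(i-1)\big)\big(X(i)-X(i-1)\big).$$
For $f=\mathbf 1\{s\ge j\}$, the left side is at most $\zeta$ in absolute value. Summing over $j$ gives $\operatorname{osc}X\le16N^2\zeta/(3\gamma)\le\zeta H/2$.

For $f(s)=s$, the right side equals $p(1-p)b(p)$. The left side equals $\zeta N/4-\operatorname{Cov}_{\bar D}(s,X)/H$, and the covariance is at most $\frac N4\operatorname{osc}X$. Hence $p(1-p)b(p)\ge\zeta N/8$. ∎

Take $\lambda=1$ and $\zeta=4/N$. Every agent then faces the same two-armed bandit up to a reward offset of $\pm4/N$, and mixes in one step. Yet $F\ge-\nabla J>0$ everywhere, so the mean dynamics $\dot\theta=F$ move toward the worst policy in the class. A small uniform perturbation of the kernels, as in Section A.4, makes each chain irreducible and keeps $F>0$.

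## 7 Conclusion

The worst-case heterogeneity floor of SFAC with a tabular critic is $\Theta(\zeta^2\Psi^2)$. No choice of batch size, local updates or communication rounds removes its growth with $N$, whereas private reward centering removes that growth from the bias. The result is a worst case over environments and assumes a sufficiently small ratio of actor to critic step sizes. We have not optimized the constants, and the matching lower bound does not cover $N\le3$ or $\tau<800$.

## Supplementary Materials

### A.1 Key Lemmas

In Lemmas 1 and 2, $P$ is a kernel for which any two rows of $P^\tau$ are within $1/4$ in total variation. Equivalently, $\operatorname{osc}(P^\tau f)\le\frac14\operatorname{osc}f$ for all $f$. Its stationary distribution is $D$, and $(s,s')$ is a stationary transition. The first lemma is standard.

**Lemma 1.** *(a) We have $\operatorname{osc}((I-\gamma P)^{-1}f)\le\frac43\tau\operatorname{osc}f$. Every discounted visitation distribution $\nu$ satisfies $\|\nu-D\|_{TV}\le4\tau/(3H)$.*

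*(b) If $D>0$, then $\operatorname{Var}_Df\le\tau^2\,\mathbb E(\Delta f)^2$.*

*Proof.* Part (a) follows from $\sum_{t\ge0}4^{-\lfloor t/\tau\rfloor}=4\tau/3$.

For (b), let $Q=P^\tau$. Its adjoint $Q^*$ in $L^2(D)$ is a Markov kernel. The self-adjoint operator $Q^*Q$ contracts oscillations by $1/4$, so its eigenvalues on mean-zero functions are at most $1/4$. Hence $\langle f,Qf\rangle_D\le\frac12\operatorname{Var}_Df$ for mean-zero $f$. Along a stationary trajectory this gives $\operatorname{Var}_Df\le\mathbb E(f(s_\tau)-f(s_0))^2$. Minkowski's inequality bounds the right side by $\tau^2\mathbb E(\Delta f)^2$. ∎

For a function $X$, write $x=X(s)$ and $x'=X(s')$, and define
$$\ell(t)=\mathbb E\big[\,|x'-t|\;\mathbf 1\{\min(x,x')\le t<\max(x,x')\}\big].$$
The integrand equals $(x'-t)_+-(x-t)_+-\mathbf 1\{x>t\}(x'-x)$. Stationarity and direct integration give, respectively,
$$\ell(t)=\mathbb E_D\big[\mathbf 1\{X>t\}(X-PX)\big],\qquad U:=\int\ell=\tfrac12\mathbb E(\Delta X)^2 .\tag{8}$$

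**Lemma 2.** *Suppose that $D>0$ and $\ell\le\Lambda$ everywhere, with $\Lambda>0$. Put $\sigma=\tau\Lambda$. Then*
$$\mathbb E|\Delta X|\le14\sigma\big(1+\log_4(1+U/\sigma^2)\big).$$

*Proof.* For an interval $I$, let $X_I$ be $X$ clipped to $I$. The part of $I$ between $x$ and $x'$ has length $|\Delta X_I|$, and the integral of $|x'-t|$ over it is at least $\frac12(\Delta X_I)^2$. Therefore
$$\mathbb E(\Delta X_I)^2\le2\int_I\ell .\tag{9}$$

Let $x_0$ be a median of $X$. For $t>x_0$, put $v(t)=\int_{x_0}^t\ell\le\Lambda(t-x_0)$. Writing the variance in terms of two independent copies shows that
$$\operatorname{Var}_DX_{[x_0,t]}\ge\tfrac12D(X\ge t)(t-x_0)^2 .$$
Lemma 1(b) and (9) now give, whenever $v(t)>0$,
$$D(X\ge t)\le\frac{4\tau^2v(t)}{(t-x_0)^2}\le\frac{4\sigma^2}{v(t)} .\tag{10}$$

Cut $[x_0,\infty)$ at points $t_j$ with $v(t_j)=4^j\sigma^2$, for all $j\ge1$ such that $4^j\sigma^2\le v(\infty)$. There are at most $\log_4(1+U/\sigma^2)$ cuts.

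On the first piece, (9) gives $\mathbb E|\Delta X_I|\le\sqrt8\,\sigma$. On the piece starting at $t_j$, it gives $\mathbb E(\Delta X_I)^2\le6\cdot4^j\sigma^2$. On that piece, $\Delta X_I\ne0$ requires $\max(x,x')>t_j$, which has probability at most $8\cdot4^{-j}$ by (10). Cauchy–Schwarz yields $\mathbb E|\Delta X_I|\le7\sigma$.

The half-line below $x_0$ is treated symmetrically. The claim follows because $|\Delta X|$ is the sum of $|\Delta X_I|$ over all pieces. ∎

The next lemma passes from the mean direction to the iterates by a standard averaging argument.

**Lemma 3.** *Suppose that Assumptions 1 and 2 hold, and that $\langle G(\theta),\psi_\theta(s,a)\rangle$ is bounded and Lipschitz in $\theta$. For $\delta$-admissible step sizes,*
$$\limsup_{K\to\infty}\Big|\frac1K\sum_{k<K}\mathbb E\langle G(\theta_k),\hat h_k-F(\theta_k)\rangle\Big|\le C\sqrt\delta ,$$
*with $C$ independent of $\delta$.*

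*Proof.* Constants in this proof may depend on everything except $K$ and the step sizes. The mean TD direction is $-A(\omega-V_\theta)$, where $A=\operatorname{diag}(\bar D)(I-\gamma\bar P)$ satisfies
$$\xi^\top A\xi\ge(1-\gamma)\min_s\bar D(s)\,\|\xi\|^2 .$$
Together with uniform mixing, this makes $D_i$, $\nu_i$ and $V_\theta$ Lipschitz in $\theta$. In one outer iteration, the actor moves by $O(\alpha)$ and every local or global critic moves by $O(\beta)$.

Let $\omega_k$ be the critic at the start of iteration $k$, and let $Z$ be any one sample drawn in that iteration. Let $g(\theta,\omega,Z)$ be bounded and Lipschitz in $(\theta,\omega)$, and let $g^*(\theta,\omega)$ be its mean under the stationary law of $Z$ for policy $\theta$. Put $l=\lceil\beta^{-1/3}\rceil$, so that $l=o(K)$. We claim that, uniformly in $k\ge l$,
$$\mathbb E\,g(\theta_k,\omega_k,Z)=\mathbb E\,g^*(\theta_k,\omega_k)+o(1).\tag{11}$$
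Replacing the parameters by those of iteration $k-l$ changes each side by $O(l\beta)$. Conditionally on the history up to that iteration, couple the trajectory with one that keeps the policy $\theta_{k-l}$. They separate before $Z$ is drawn with probability $O(l^2\alpha)$. The law of the frozen trajectory is by then within $4^{-\lfloor l/\tau\rfloor}$ of stationarity. All three errors vanish, which proves (11).

Let $\xi_k=\omega_k-V_{\theta_k}$. Projection does not increase the distance to $V_{\theta_k}$. Expanding the square in each of the $T$ rounds and applying (11) gives, for some $c_1>0$ and all $k\ge l$,
$$\mathbb E\|\xi_{k+1}\|^2\le(1-c_1\beta)\mathbb E\|\xi_k\|^2+O(\alpha)+o(\beta).$$
The $O(\alpha)$ term accounts for the change in $V_{\theta_k}$. Summing over $k$ and using $K\beta\to\infty$ yields $\limsup\frac1K\sum_k\mathbb E\|\xi_k\|^2=O(\delta)$.

Finally, (11) applied to the actor's samples gives $|\mathbb E\langle G(\theta_k),\hat h_k-F(\theta_k)\rangle|\le O(\mathbb E\|\xi_k\|)+o(1)$. Averaging over $k$ proves the lemma. ∎

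### A.2 Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** If $\zeta=0$, then $V_\theta=V_i=W$ and there is no bias. Let $\zeta>0$, and put
$$X=V_\theta-W=(I-\gamma\bar P)^{-1}\bar e,\qquad X_i=V_i-W=(I-\gamma P_i)^{-1}e_i .$$
Then $\|X\|_\infty\le\zeta H$, and Lemma 1(a) gives $\operatorname{osc}X_i\le\frac83\tau\zeta$. The bias is
$$F-\nabla J=\frac\gamma N\sum_i\mathbb E_{\nu_i}\big[\psi_\theta\,(X(s')-X_i(s'))\big].$$
Since $\mathbb E[\psi_\theta|s]=0$, the terms with $X_i$ contribute at most $\frac43C_\psi\tau\zeta$. In the terms with $X$, replacing $\nu_i$ by $D_i$ costs at most $\frac83C_\psi\tau\zeta$, again by Lemma 1(a). Subtracting the baseline $X(s)$, we obtain
$$\|F-\nabla J\|\le C_\psi(4\tau\zeta+\Gamma),\qquad\Gamma=\frac1N\sum_i\mathbb E_i|\Delta X| .$$

The function $X-\bar PX=(\bar e-X/H)/\gamma$ is bounded by $4\zeta$ and has mean zero under $\bar D$. Its integral over any set is therefore at most $2\zeta$. Let $\ell_i$ and $U_i$ be the quantities in (8) for $X$ under $P_i$. Then
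$$\frac1N\sum_i\ell_i(t)=\mathbb E_{\bar D}\big[\mathbf 1\{X>t\}(X-\bar PX)\big]\le2\zeta .$$
Each $\ell_i$ is nonnegative and vanishes outside $[-\zeta H,\zeta H]$. Hence $\ell_i\le2N\zeta$ and $\frac1N\sum_iU_i\le4\zeta^2H$.

Put $y=\sqrt H/(N\tau)$. If $y\ge1$, Lemma 2 and Jensen's inequality give
$$\Gamma\le28N\tau\zeta\big(1+\log_4(1+y^2)\big)\le56N\tau\zeta\log_2(1+y).$$
If $y\le1$, Cauchy–Schwarz and (8) give $\Gamma\le3\zeta\sqrt H\le3N\tau\zeta\log_2(1+y)$. ∎

**Proof of Theorem 1.** Under Assumption 1, $J$ is bounded and $\nabla J$ is bounded and Lipschitz. Thus
$$J(\theta_{k+1})\ge J(\theta_k)+\alpha\langle\nabla J(\theta_k),\hat h_k\rangle-O(\alpha^2).$$
Sum over $k$ and apply Lemma 3 with $G=\nabla J$. This gives $\limsup\frac1K\sum_k\mathbb E\langle\nabla J,F\rangle(\theta_k)\le C\sqrt\delta$. Now use $\|\nabla J\|^2\le2\langle\nabla J,F\rangle+\|F-\nabla J\|^2$ and Proposition 1. ∎

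### A.3 A Multiscale Tour

Fix integers $q\ge1$ and $L\ge0$, and put $n=2^q$. Let $\rho_j=4^{-j}$ for $0\le j\le L$ and $\rho_j=0$ for $j>L$. Let $w_j=\rho_j-\rho_{j+1}$ for $j\ge0$ and $w_j=0$ for $j<0$. For $1\le j\le L+q$, set
$$c_j=\sum_{k=1}^qw_{j-k}2^{-k}>0 .$$
Starting from $u_0=0$, define heights $u_j$ and gaps $d_j=u_j-u_{j-1}$ by
$$\rho_ju_j+c_jd_j=1,\qquad1\le j\le L+q .\tag{12}$$
Equivalently, $d_j=(1-\rho_ju_{j-1})/(\rho_j+c_j)$. By induction, $\rho_{j-1}u_{j-1}\le1$, so $\rho_ju_{j-1}\le\frac14$ and
$$\frac{3}{4(\rho_j+c_j)}\le d_j\le\frac1{c_j}.\tag{13}$$

A *tour* starts at a root of height 0 and has three phases.

1. **Climb.** Move through $u_1,u_2,\dots$, one level per move. A fresh coin at each level decides whether to continue, so that the climb stops at $u_g$ with probability $w_g$.
2. **Excursion.** Go from $u_g$ up to $u_{g+q}$, crossing the $k$-th gap in $2^k$ equal moves. Then retrace these moves down to $u_g$.
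3. **Reset.** If $g>0$, jump to the root. If $g=0$, the excursion already ends at the root.

A *tour state* $z$ records the current level during the climb, and records $g$ and the number of excursion moves made afterward. Every state is either *rising* or *falling*, according to the direction of its next move. The root is the only state of height 0. There is also a unique state of height $u_{L+q}$, which we call the *apex*.

Let $f(z)$ be the probability that a tour departs from $z$. Let $\mu(z)$ be $f(z)$ times the expected change of height on leaving $z$.

**Lemma 4.** *(a) The sum of $\mu$ over the states of a given height is $1$ at the root, $-1$ at the apex, and $0$ at every other height.*

*(b) The expected ascent $\mathcal A=\sum_{z\text{ rising}}\mu(z)$ is at least $n(L+1)/4$.*

*(c) $u_{L+q}\le3n4^L$.*

*Proof.* (a) An excursion that visits a height strictly inside a gap leaves it twice, with opposite displacements. At a height $u_j$ with $0<j<L+q$, the climb, the upward and downward excursion moves, and the reset contribute
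$$\rho_{j+1}d_{j+1}+c_{j+1}d_{j+1}-c_jd_j-w_ju_j=(\rho_{j+1}u_{j+1}+c_{j+1}d_{j+1})-(\rho_ju_j+c_jd_j).$$
This is zero by (12). The root contributes $(\rho_1+c_1)d_1=1$, and the apex contributes $-c_{L+q}d_{L+q}=-1$.

(b) For $0\le g\le L$, we have $w_g\ge\frac344^{-g}$ and
$$\rho_{g+q}+c_{g+q}\le\sum_{k=0}^q4^{-(g+q-k)}2^{-k}\le\frac{2\cdot4^{-g}}n .$$
By (13), $w_gd_{g+q}\ge9n/32$. Counting only the last gap of each excursion gives $\mathcal A\ge\sum_gw_gd_{g+q}$.

(c) We have $c_j\ge\frac342^{-j}$ for $j\le q$, and $c_{q+g}\ge\frac344^{-g}/n$ for $1\le g\le L$. By (13),
$$u_{L+q}\le\tfrac43n\big(2+\tfrac43(4^L-1)\big)\le3n4^L .\qquad∎$$

### A.4 Proof of Theorem 2

We work in the family (6), so item 1 holds automatically. An *anchor* at a state is an agent that starts there and moves there from everywhere.

**Step 1: Reduction to the mean direction.** In Steps 2–5 we construct kernels, offsets and a cost $\lambda=\Omega(\zeta\Psi)$ with the following properties for all $p\in[\frac14,\frac34]$. The mixing inequality of Assumption 2 holds, $\bar D>0$, and
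$$(p-\tfrac12)(b(p)-\lambda)\le-\frac\lambda2(p-\tfrac12)^2+\frac\lambda{400}.\tag{14}$$
We first show that this suffices.

Mix every kernel with the uniform distribution, giving the latter weight $\epsilon>0$. The mixing inequality is preserved and $D_i\ge\epsilon/|S|$, so Assumption 2 holds in full. The stationary distributions are unique, and hence continuous in $(\epsilon,p)$, including at $\epsilon=0$. Since $\bar D>0$, the function $b$ is continuous as well. By compactness we may fix $\epsilon$ so small that (14) holds with $\lambda/200$ in place of $\lambda/400$.

The parameterization satisfies
$$p'=\frac1{4(1+\cosh\theta)}=\tfrac18-2(p-\tfrac12)^2,\qquad p'\sinh\theta=p-\tfrac12 .$$
The TD errors are bounded, so $|\hat h_k|=O(1/\cosh\theta_k)$. Taylor's theorem therefore gives, uniformly in $\theta_k$,
$$\cosh\theta_{k+1}\le\cosh\theta_k+\alpha\hat h_k\sinh\theta_k+O(\alpha^2).$$
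Summing over $k$ shows that $\liminf\frac1K\sum_k\mathbb E[\hat h_k\sinh\theta_k]\ge0$.

The product $\psi_\theta\sinh\theta=(p-\frac12)(a-p)/(p(1-p))$ is bounded and Lipschitz, so Lemma 3 applies with $G=\sinh$. By (7), $F(\theta)\sinh\theta$ is the left side of (14). For small enough $\delta$ we conclude that
$$\limsup_{K\to\infty}\frac1K\sum_k\mathbb E\big(p(\theta_k)-\tfrac12\big)^2\le\frac1{100}+\frac{2C\sqrt\delta}\lambda\le\frac1{32}.$$
The average of $\mathbb E\,p'(\theta_k)$ thus has limit inferior at least $1/16$. Since $|\nabla J|=\lambda p'$, Jensen's inequality gives $\liminf\mathcal E_K\ge\lambda^2/256$.

It remains to build the instance. Put $y=10^{-7}\sqrt H$.

**Step 2: Short horizons.** Suppose that $y\le\tau$. Then $\Psi\le\tau+2\sqrt H=O(\tau)$.

Use three states: $\bot$, $\top$ and a sink. Place $\lfloor N/4\rfloor$ anchors with offset $-\zeta$ at $\bot$, and equally many with offset $\zeta$ at $\top$. The other $N'\ge N/2$ agents have offset 0 and start at $\bot$. At each step they enter the sink with probability $2/\tau$, and they never leave it. Otherwise they move from $\top$ to $\bot$, while from $\bot$ they move to $\top$ if $a=1$ and stay if $a=0$.

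The mixing inequality holds because $(1-2/\tau)^\tau<1/4$. Every $D_i$ is a point mass and $\bar D>0$, so $X(\top)=-X(\bot)=\zeta H$. Put $\gamma'=\gamma(1-2/\tau)\ge1-3/\tau$. For a moving agent,
$$\nu_i(\bot)+\nu_i(\top)=\frac{1-\gamma}{1-\gamma'},\qquad\nu_i(\top)=\gamma'p\,\nu_i(\bot).$$
Therefore
$$b(p)=\frac{N'}N\cdot\frac{2\zeta\gamma'}{(1-\gamma')(1+\gamma'p)} .$$
Take $\lambda=b(\frac12)\ge\zeta\tau/5$. Then $b(p)-\lambda=-\lambda(p-\frac12)\gamma'/(1+\gamma'p)$. Since $\gamma'/(1+\gamma'p)>\frac12$, inequality (14) holds.

**Step 3: The instance for long horizons.** Suppose from now on that $y>\tau$. Let $n=2^q$ be the largest power of two that is at most $\tau/400$, and set
$$m=\big\lfloor\min(N/4,\;y/n)\big\rfloor,\qquad L=\big\lfloor\log_4(y/(mn))\big\rfloor,\qquad n_0=\lfloor N/(4m)\rfloor .$$
Then $q,m,n_0\ge1$ and $L\ge0$. Moreover, $mn4^L\le y$ and $N/8\le mn_0\le N/4$.

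We also have $mn=\Theta(\min(N\tau,\sqrt H))$ and $L+1\ge\max\{1,\log_4(y/(N\tau))\}$. Considering the cases $N\tau\le\sqrt H$ and $N\tau>\sqrt H$ separately gives
$$mn(L+1)=\Omega(\Psi).\tag{15}$$

*Timing.* A moving agent repeats the tour of Section A.3. It leaves a falling state at once. It leaves a rising state other than the root exactly when $a=1$. It leaves the root when $a=1$ and an independent coin with success probability $1/(32n)$ succeeds.

From any non-root state, the expected number of remaining moves is at most $\frac13+(4n-4)+1\le4n$. Each takes at most 4 steps in expectation, so the root is reached in expected time at most $16n$. The mean duration $t_p$ of a tour is thus at most $128n+16n=144n$.

By Markov's inequality, from any state the agent is at the root at time $32n$ with probability at least $\frac12(1-\frac1{32n})^{32n}\ge\frac18$. By the renewal-reward theorem, the stationary probability of being at $z$ and moving is $f(z)/t_p$.

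*Hiding the direction.* The states of a *module* are the root, the apex, and all ordered pairs $(z,z')$ of tour states with equal height and opposite directions. By Lemma 4(a), at each intermediate height the rising states and the falling states have the same total $|\mu|$. Call this total $\Sigma$.

At every step, an agent whose tour state $z$ has intermediate height draws a fresh decoy $z'$. The decoy has the same height and the opposite direction, and is chosen with probability $|\mu(z')|/\Sigma$. An agent of type 1 then occupies $(z,z')$, and an agent of type 2 occupies $(z',z)$. Each type can read its tour state from the module state, so each defines an MDP.

Let $\varphi$ denote height. At a pair $(z,z')$, the sum of $D_i\cdot(P_i\varphi-\varphi)$ over the two types is
$$\frac{\mu(z)|\mu(z')|+\mu(z')|\mu(z)|}{t_p\Sigma}=0 .$$
At the root this sum is $2/t_p$, and at the apex it is $-2/t_p$.

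*Stacking.* Stack $m$ modules, identifying the apex of each with the root of the next, and let $\varphi$ be the total height. Call the lowest state $\bot$ and the highest $\top$. Assign the agents as follows.

- Each module gets $n_0$ agents of each type, with offset 0. They start at its root, and return there from any state outside the module.
- There are $mn_0$ anchors with offset $-\zeta$ at $\bot$, and $mn_0$ anchors with offset $\zeta$ at $\top$.
- Any remaining agents are anchors at $\bot$ with offset 0.

Every state has positive mass under $\bar D$. The mixing inequality holds because $12\cdot32n\le\tau$ and $(7/8)^{12}<1/4$. The contributions at identified states cancel, which leaves
$$\sum_iD_i\cdot(P_i\varphi-\varphi)=\frac{2n_0}{t_p}(\mathbf 1_\bot-\mathbf 1_\top).\tag{16}$$

**Step 4: The critic is nearly proportional to height.** Let
$$X_0=\frac{m\zeta t_p}{2\gamma}\,\varphi,\qquad R=\max X_0\le432\,\zeta(mn)^24^L ,$$
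where the bound uses Lemma 4(c). By (16), $\gamma(X_0-\bar PX_0)=\bar o$. Hence $X=X_0-Y$, where
$$Y=(1-\gamma)(I-\gamma\bar P)^{-1}X_0$$
takes values in $[0,R]$. Since $Y-\bar PY=(X_0-Y)/(\gamma H)$, identity (1) gives
$$\frac1N\sum_i\mathbb E_i(\Delta Y)^2=\frac2{\gamma H}\,\mathbb E_{\bar D}[Y(X_0-Y)]\le\frac{R^2}H .\tag{17}$$

**Step 5: The spurious benefit.** We evaluate $b(p)$ in (7) in three parts.

First, $|X|\le R$. By Lemma 1(a), replacing $\nu_i$ by $D_i$ changes $b(p)$ by at most $6\tau R/H\le R/\sqrt H$.

Second, both actions have probability at least $1/4$, so $|\partial_iY(s)|\le4\,\mathbb E_i[\,|\Delta Y|\mid s\,]$. By (17), the contribution of $Y$ is at most $4R/\sqrt H$ in absolute value.

Third, consider $X_0$. For a moving agent, the expected change of height is proportional to $p$ at rising states and does not depend on the action at falling states. Hence $\mathbb E_{D_i}\partial_i\varphi=\mathcal A/(pt_p)$. Anchors contribute nothing. The $2mn_0$ moving agents therefore contribute exactly $B/p$, where
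$$B=\frac{m^2n_0\zeta\mathcal A}N\ge\frac{\zeta mn(L+1)}{32}$$
by Lemma 4(b).

Combining the three parts and using $mn4^L\le10^{-7}\sqrt H$, we get
$$\Big|b(p)-\frac Bp\Big|\le\frac{5R}{\sqrt H}\le2160\cdot10^{-7}\,\zeta mn\le\frac B{100}.$$
Take $\lambda=2B$, which is $\Omega(\zeta\Psi)$ by (15). Since $B/p-\lambda=-\lambda(p-\frac12)/p$, inequality (14) follows. This proves the theorem. ∎

In both constructions, $b(\frac12)\ge\lambda/2$ for small $\epsilon$. Proposition 1 at $\theta=0$ then gives $\lambda=O(\zeta\Psi)$, which is the bound on the rewards stated in Remark 1.

### A.5 Proof of Proposition 2

Let $\hat{\mathbb E}_i$ denote expectation over a stationary transition of $\hat P_i$, and put $\|f\|_i^2=\hat{\mathbb E}_i(\Delta f)^2$. Then
$$\mathbb E_{\nu_i}[f(f-\hat P_if)]=\tfrac12\|f\|_i^2 .$$
By irreducibility, this vanishes only for constant $f$. Equation (5) holds trivially for constant test functions and is unchanged by adding a constant to $V^\circ$. It therefore has a unique solution modulo constants.

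The function $\hat P_if-\gamma P_if$ is constant for every $f$. Hence $\hat P_i$ satisfies the mixing inequality, and Lemma 1(b) gives $\operatorname{Var}_{\nu_i}f\le\tau^2\|f\|_i^2$.

Fix $W\in\mathcal F$ with residuals $e_i$, and put $\zeta_0^2=\frac1N\sum_i\operatorname{Var}_{\nu_i}e_i$. The function $r_i-J_i+\hat P_iW-W$ has mean zero under $\nu_i$ and differs from $e_i$ by a constant, so it equals $e_i-\mathbb E_{\nu_i}e_i$. Testing (5) with $X=V^\circ-W$ gives
$$\frac1{2N}\sum_i\|X\|_i^2=\frac1N\sum_i\operatorname{Cov}_{\nu_i}(X,e_i)\le\tau\zeta_0\Big(\frac1N\sum_i\|X\|_i^2\Big)^{1/2}.$$
Thus $\frac1N\sum_i\|X\|_i\le2\tau\zeta_0$. The function $X_i=V_i-W$ satisfies $X_i-\hat P_iX_i=e_i-\mathbb E_{\nu_i}e_i$, so the same computation gives $\frac1N\sum_i\|X_i\|_i\le2\tau\zeta_0$.

Finally, $\mathbb E[\psi_\theta|s]=0$ and a restart does not depend on the action. Therefore
$$F^\circ-\nabla J=\frac1N\sum_i\hat{\mathbb E}_i\big[\psi_\theta\,\Delta(X-X_i)\big].$$
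Its norm is at most $4C_\psi\tau\zeta_0$. Minimizing over $W$ completes the proof. ∎
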